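\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\arabic{subsection}}
\renewcommand{\thesubsubsection}{\Alph{subsubsection}}
\makeatletter
\renewcommand{\p@subsection}{\thesection.}
\renewcommand{\p@subsubsection}{\thesection.\thesubsection.}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{master}{Master Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\now}{\partial^{\mathrm{now}}}
\newcommand{\past}{\partial^{\mathrm{past}}}

\title{Effective Theory of Transformers under Weight Decay}
\author{Claude}
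\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the infinite-width dynamics of deep normalized Transformers trained by AdamW with order-one weight decay, over a number of steps that diverges with the width. The neural-tangent regime ends after logarithmically many steps. Up to a shift of the clock, the neural-tangent scaling and every scaling between it and the maximal-update scaling then obey one and the same feature-learning dynamics. With tied word embeddings they converge to the same trajectory, whatever the learning rate. Without the additional normalization, the same weight decay makes a wide Transformer permanently ignore its context.
\end{abstract}

\tableofcontents

\section{Theoretical Foundations}\label{sec:foundations}

\epigraph{\textit{Till all are one.}}{Optimus Prime}

To widen a neural network, one must choose how its initialization and learning rates scale with the width $n$. According to the theory, this choice decides what the wide network does. The neural-tangent strategy gives a kernel machine~\cite{JGH}, and the maximal-update strategy gives a network that learns features~\cite{YH}. A family of strategies indexed by $s\in[0,1]$ interpolates between them~\cite{Yaida}, and its features freeze at infinite width for every $s<1$.

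Dinan, Yaida and Zhang~\cite{DYZ} worked out this family for Transformers trained with AdamW. They prescribed that the product of the learning rate and the weight decay be of order one, and they treated the gradients as fixed at initialization. Over one of their vision runs, however, the decay multiplies the initial weights by about $e^{-37}$.\footnote{Those runs have $93{,}600$ steps, a peak product $8\cdot10^{-4}$, and a schedule whose mean is half its peak.} The limit theorems for feature learning and for Adam~\cite{YH,YL} cannot follow the initial weights as they disappear, because they fix the number of steps before sending $n$ to infinity.

In this note we let the decay act. Write $\rho\in(0,1)$ for the factor by which it shrinks the weights at each step $t$, and set
\begin{equation}\label{eq:gamma}
\gamma(t)=n^{(1-s)/2}\rho^{t}\,,\qquad t_\star=\frac{(1-s)\log n}{2\log(1/\rho)}\,,
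\end{equation}
so that $\gamma(t_\star)=1$. For Transformers in which every hidden weight multiplication is followed by a normalization, we prove the following for all $s<1$.
\begin{itemize}
\item Features move by an amount of order $1/\gamma(t)$, so the kernel regime ends at step $t_\star+O(1)$ (Theorem~\ref{thm:onset}).
\item Around $t_\star$, and for any fixed number of steps afterwards, the network follows a deterministic infinite-width dynamics that \emph{does not depend on $s$} (Theorem~\ref{thm:main}, our main result). It is a maximal-update dynamics with an infinite past.
\item With tied embeddings, all these strategies converge to a single trajectory, for every learning rate (Theorem~\ref{thm:closed}).
\end{itemize}
Thus the exponent $s$ only decides when feature learning starts. For the less normalized architecture of Ref.~\cite{DYZ} the kernel regime does not survive either: from step $t_\star$ on, that model ignores its context (Theorem~\ref{thm:collapse}).

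Several ingredients of this picture are known. In scale-invariant networks, weight decay acts as a growing learning rate~\cite{vL,LA}, and AdamW depends on the initial scale only through its ratio to the learning rate~\cite{WA}. A large output scale makes training lazy~\cite{COB}. Our change of variables in \S\ref{sss:change} combines these observations. Lewkowycz and Gur-Ari~\cite{LG} studied $L_2$ regularization within the kernel regime. The closest theorem is that of Lyu et al.~\cite{Lyu}, who proved that gradient flow with large initialization and vanishing weight decay leaves the kernel regime at a logarithmic time. It concerns a homogeneous network of fixed size and identifies no width limit. Experiments suggest that weight decay can matter more than the scaling strategy~\cite{Kosson}, and that several strategies transfer across widths~\cite{Everett}. What is new here is the width limit through the crossover and its independence of $s$.\footnote{For other limits of Transformer training, see Refs.~\cite{BCP,GR}. For general Lipschitz iterations with a Gaussian matrix, Reeves~\cite{Reeves} reaches $o(\log n)$ steps. We need $t_\star$ steps, with an arbitrarily large constant in front of $\log n$, and backpropagation is not Lipschitz.}

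Part~\ref{sec:foundations} builds the limit. We define the model in \S\ref{ss:model} and analyze one forward--backward pass in \S\ref{ss:pass}. After recalling in \S\ref{ss:TP} the one external theorem that we need, we prove Theorem~\ref{thm:main} in \S\ref{ss:traj}. Part~\ref{sec:applications} applies it to next-token prediction. Appendix~\ref{app:tails} proves the key estimate, a tail bound that is uniform in the number of steps.

\setcounter{subsection}{-1}
\subsection{A Crash Course on Normalized Transformers}\label{ss:model}

Let $\mathcal D$ be a finite set of sequences $x=(x_1,\dots,x_T)$ over a finite vocabulary, containing both training and test inputs. We use $a,b$ for positions and $i,j$ for tokens. The set $\mathcal D$, the depth $L$, the number of heads $H$ and the integer MLP multiplier $M$ stay fixed as $n\to\infty$ through multiples of $H$.

For vectors, $\ip{v}{v'}$ is the \emph{mean} of the entries of $v\odot v'$. For any vector or array, $\|v\|$ is the root mean square of its entries. Fix $s\in[0,1)$ and put
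\[
r=n^{-(1-s)/2}\,.
\]

\subsubsection{Normalization}
Fix $\epsilon>0$. We apply $\N$ after each hidden weight multiplication, and we normalize the residual stream $z$ to $\hat z$ before reading it:
\[
\N(v)=\frac{v}{\sqrt{\|v\|^2+\epsilon r^2}}\,,\qquad \hat z=\frac{z}{\sqrt{\|z\|^2+\epsilon}}\,.
\]
The regulator of $\N$ shrinks with the width because the argument of $\N$ has size $r$ at step $t_\star$.\footnote{Scale-invariant Transformers were proposed in Ref.~\cite{SI}, and query--key normalization in Ref.~\cite{QK}.}

\subsubsection{Stem Block}
With word embeddings $e_j\in\R^n$ and positional embeddings $p_a\in\R^n$, we set
\[
z^{(1)}_{a}=\N(e_{x_a})+\N(p_a)\,.
\]
Each of the next $L-2$ blocks adds one of the following two residual paths to the stream, with its own weights.

\subsubsection{Multi-Head Self-Attention Block}
For $h=1,\dots,H$, the queries, keys and values are the vectors $q^h_a=\N(Q^h\hat z_a)$, $k^h_a=\N(K^h\hat z_a)$ and $v^h_a=\N(V^h\hat z_a)$ in $\R^{n/H}$. The attention matrix $\Omega^h_{ab}$ is the softmax over $b$, with or without a causal mask, of a fixed multiple of $\ip{q^h_a}{k^h_b}$.\footnote{This is the maximal-update convention for the scores~\cite{TPV}. At fixed $H$, the inverse-square-root convention of Ref.~\cite{DYZ} is incompatible with order-one motion of order-one queries and keys~\cite{BCP,ZL}.} The residual path is $\N(Uo_a)$, where $o_a$ concatenates the vectors $\sum_b\Omega^h_{ab}v^h_b$.

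\subsubsection{Multilayer Perceptron Block}
The residual path is $\N\big(X\sigma(\N(W\hat z_a))\big)$, with $Mn$ hidden neurons. The activation $\sigma$ is smooth and not identically zero, and $\sigma'$ and $\sigma''$ are bounded. \texttt{GELU} qualifies.

\subsubsection{Head Block}
An \emph{untied} head computes the logits $f_{x,a,i}=W^{\rm head}_i\cdot\hat z^{(L-1)}_{a}$. A \emph{tied} head computes $f_{x,a,i}=(nr)^{-1}e_i\cdot\hat z^{(L-1)}_a$. Here the dot is the ordinary scalar product.

\subsubsection{Initialization and AdamW}
All weights start as independent centered Gaussians. For each group $G$ of weights, the initial variance and the learning rate follow the strategy $s$ of Ref.~\cite{DYZ}, with factors that do not depend on the width absorbed into constants $C_G,\Lambda_G>0$. As in Ref.~\cite{YL}, the Adam regulator is scaled like the gradient, with a constant $\epsilon_A>0$.
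\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
group $G$ & initial variance & learning rate $\eta_G$ & regulator $\epsilon_G$\\\hline
embeddings $e_j,\ p_a$ & $C_G$ & $\eta\Lambda_G\,r$ & $\epsilon_A/(nr)$\\\hline
$Q,K,V,U,W,X$ & $C_G/n$ & $\eta\Lambda_G\,r/n$ & $\epsilon_A/(nr)$\\\hline
untied head & $C_G/(nr)^2$ & $\eta\Lambda_G/n$ & $\epsilon_A$\\\hline
\end{tabular}
\end{center}
AdamW~\cite{KB,LH} updates each weight by
\[
\theta(t+1)=\rho\,\theta(t)-\eta_G\,\frac{\hat m(t)}{\sqrt{\hat v(t)}+\epsilon_G}\,.
\]
Here $m(t)$ and $v(t)$ are the moving averages, with rates $\beta_1$ and $\beta_2$, of the gradients and squared gradients at $\theta(0),\dots,\theta(t)$. Hats denote division by $1-\beta_1^{t+1}$ and $1-\beta_2^{t+1}$. We assume $0\le\beta_1<\sqrt{\beta_2}<1$. Both $\eta>0$ and $\rho=1-\eta\cdot\texttt{wd}\in(0,1)$ are constants.

The loss at step $t$ is the cross-entropy, averaged over the positions of a minibatch of bounded size. Its gradient with respect to the logits is the \emph{error signal} $\chi(t)$. This lies in the cube $\X$ of arrays $(\chi_{x,a,i})$ with entries in $[-1,1]$.

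Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on $n$ or on the number of steps.

\subsection{Statistics of a Single Pass}\label{ss:pass}

We first show that $s$ enters the training only through $\gamma(0)$. We then show that the gradient becomes insensitive to past updates when $\gamma$ is large.

\subsubsection{Change of Variables}\label{sss:change}
Let $W_0$ be the initial value of any hidden matrix $W$, and $e_0$ that of any word or positional embedding $e$. Let $w_0$ be $nr$ times an initial row of the untied head. With $\gamma=\gamma(t)$, define arrays $u=u(t)$, one for each of these parameters, by
\begin{equation}\label{eq:u}
W(t)=r\Big(\gamma W_0+\frac un\Big)\,,\qquad e(t)=r(\gamma e_0+u)\,,\qquad W_i^{\rm head}(t)=\frac{\gamma w_0+u}{n}\,.
\end{equation}
Then $u(0)=0$. Put $\iota=1/\gamma$. By the \emph{pass} at $(\iota,u,\chi)$ we mean the following computation on all of $\mathcal D$.

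Run the network with the weights $W_0+\iota u/n$, $e_0+\iota u$ and $w_0+\iota u$, and with the regulator of $\N$ replaced by $\epsilon\iota^2$. Output $h_{x,a,i}=\ip{w_i}{\hat z_a^{(L-1)}}$, where $w_i$ is the $i$-th head row or, if the head is tied, the $i$-th word embedding of the pass. Then backpropagate $\chi$. Let $g$ be the gradient of $\chi\cdot h$ with respect to $\iota u$, multiplied by $n^2$ for matrices and by $n$ for vectors.

The common factor $r\gamma$ cancels inside each $\N$. So the pass has the same normalized activations as the actual network, and
\[
f=\gamma h\,.
\]
The actual gradient equals $g/(nr)$, except for the untied head, where it equals $g$. Comparing with the table, we get
\begin{equation}\label{eq:adam}
u(t+1)=\rho\,u(t)-\eta\Lambda_G\frac{\hat m(t)}{\sqrt{\hat v(t)}+\epsilon_A}\,,
\end{equation}
where the moments are from now on those of $g$. The exponent $s$ has disappeared. The strategy $s$ is exactly the maximal-update strategy with all initial weights multiplied by $\gamma(0)=1/r$.

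\subsubsection{AdamW as a Fading Memory}
Fix any $\lambda$ with $\max(\rho,\sqrt{\beta_2})<\lambda<1$. For a finitely supported scalar history $(g_1,g_2,\dots)$, listed from the most recent entry backwards, put
\[
A(g_1,g_2,\dots)=\frac{(1-\beta_1)\sum_{j\ge1}\beta_1^{j-1}g_j}{\big[(1-\beta_2)\sum_{j\ge1}\beta_2^{j-1}g_j^2\big]^{1/2}+\epsilon_A}\,,\qquad
\Psi=-\eta\Lambda_G\sum_{i\ge0}\rho^iA(g_{i+1},g_{i+2},\dots)\,.
\]

\begin{lemma}\label{lem:memory}
On histories of any fixed length, $\Psi$ is $C^1$. There is a constant $B\le C\eta$ such that, entrywise,
\[
|\Psi|,\ |u(t)|\le B\,,\qquad \Big|\frac{\partial\Psi}{\partial g_j}\Big|\le C\eta\lambda^j\,,\qquad \big|u(t)-\Psi\big(g(t-1),\dots,g(0),0,\dots\big)\big|\le C\eta\lambda^t\,.
\]
\end{lemma}

\begin{proof}
Write $A=m/(\sqrt v+\epsilon_A)$. Cauchy--Schwarz and $\beta_1^2<\beta_2$ give $|m|\le C\sqrt v$. Summing a geometric series gives the first bound.\footnote{Entrywise bounds of this kind for AdamW are well known; see, e.g., Ref.~\cite{XL}.}

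Away from the zero history, $|\partial\sqrt v/\partial g_j|\le\beta_2^{(j-1)/2}$. Hence $|\partial A/\partial g_j|\le C\beta_2^{j/2}$. The term that contains $\partial\sqrt v/\partial g_j$ is multiplied by $m$, so it tends to zero at the zero history, and $A$ is $C^1$ there too. Convolving with $\rho^i$ gives the second bound.

Finally, $|m|\le C\sqrt v$ shows that the bias corrections change $A$ at step $t$ by at most $C(\beta_1^t+\beta_2^t)$. Convolving with $\rho^i$ gives the third bound.
\end{proof}

\subsubsection{Nodes of a Pass}
Cut all vectors and matrices into blocks of side $n/H$. This changes only constants, so in the proofs we take all vectors to have the same length and call it $n$. Scale each backward vector as $n$ times the derivative of $\chi\cdot h$. A pass is then a list of a fixed number $S$ of vectors, its \emph{nodes}. The forward nodes come first, and each node is produced by a line of one of four types:
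\begin{itemize}
\item[(P)] $y=e_0+\iota u$ or $y=w_0+\iota u$;
\item[(M)] $y=(W_0+\iota u/n)y'$ or $y=(W_0+\iota u/n)^{\!\top}y'$;
\item[(L)] $y$ is a linear combination of earlier nodes, whose coefficients are smooth functions of $\iota$, of inner products of earlier nodes and, in the backward pass, of $\chi$;
\item[(A)] $y=\sigma(y')$ or, in the backward pass, $y=\sigma'(y')\odot y''$ with $y'$ a forward node.
\end{itemize}
Normalization, attention, and their backward passes are all of type (L). The gradient $g$ of a vector parameter is a node. The gradient of a matrix is a sum of a fixed number of outer products of two nodes.

\begin{lemma}\label{lem:pass}
At $\iota=0$, we have $h=O_{\mathbb P}(n^{-1/2})$ for an untied head. For a tied head,
\begin{equation}\label{eq:contact}
h_{x,a,i}\to\kappa\,\delta_{i,x_a}\quad\text{in probability}\,,\qquad\kappa=\sqrt{C_{\rm WE}/(L+\epsilon)}\,,
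\end{equation}
where $C_{\rm WE}$ is the initial variance of the word embeddings.

Moreover, fix $\iota_+<\infty$. There are events $\Ev$ with $\mathbb P(\Ev)\to1$ on which the following holds for all passes with $0\le\iota\le\iota_+$, $|u|\le B$ and $\chi\in\X$. All nodes and gradients have norm at most $C$. For two passes, the second one barred, put
\[
\Delta=|\iota-\bar\iota|+\iota\|u-\bar u\|\,,\qquad \bar\tau(R)=\max_{\text{nodes }\bar y}\big\|(|\bar y|-R)_+\big\|\,.
\]
Then their forward nodes differ in norm by at most $C\Delta$, and for every $R\ge1$,
\begin{equation}\label{eq:stab}
\|g-\bar g\|\le C\big(R\Delta+|\chi-\bar\chi|+\bar\tau(R)\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Initialization.} At $\iota=0$ each matrix is independent of its forward inputs, so its outputs are conditionally Gaussian. The law of large numbers then applies block by block. In the limit, each residual path has unit norm and is orthogonal to the embeddings and to all the other paths.

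For a fixed sequence $x$, the independent positional embeddings make the limiting Gram matrix of $(z_a^{(\ell)})_a$ at least the identity. So the Gram matrices of $(\hat z_a^{(\ell)})_a$ and $(v_a^h)_a$ are positive definite, and $o_a$ has a positive limiting norm. The same is true of $\sigma$ applied to a standard Gaussian vector. By induction, every argument of $\N$ has a positive limiting norm.

The last stream is a sum of $L$ asymptotically orthogonal unit vectors, one of which is $\N(e_{x_a})$. This gives~\eqref{eq:contact}. An untied head is independent of the stream, which gives $h=O_{\mathbb P}(n^{-1/2})$.

\emph{Bounds.} Let $\Ev$ be the event that all initial vectors have norm at most $C$, that all $W_0$ have operator norm at most $C$, and that at $\iota=0$ all arguments of $\N$ have norm at least $2c$. Its probability tends to one for suitable $C$ and $c$. The operator norm of $u/n$ is at most $\|u\|\le B$.

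By induction over the forward lines, there is $\iota_0>0$ such that, for $\iota\le\iota_0$, every forward node is within $C\iota$ of its value at $\iota=0$ and every argument of $\N$ has norm at least $c$. For $\iota>\iota_0$, the regulator is at least $\epsilon\iota_0^2$. So all denominators are bounded below, and a second induction bounds all nodes.

We may therefore modify the coefficient functions in (L), outside the range that they visit on $\Ev$, so that they are bounded and Lipschitz. We do so from now on.

\emph{Stability.} We have $\|\iota u-\bar\iota\bar u\|\le C\Delta$. On bounded sets, every line is Lipschitz for $\|\cdot\|$ except the product in (A). This proves the claim about forward nodes. For the product, splitting $|\bar y''|\le R+(|\bar y''|-R)_+$ gives
\[
\|\sigma'(y')\odot y''-\sigma'(\bar y')\odot\bar y''\|\le C\|y''-\bar y''\|+CR\|y'-\bar y'\|+C\bar\tau(R)\,.
\]
Here $y'$ is a forward node, so $\|y'-\bar y'\|\le C\Delta$. By induction, all backward nodes obey the bound in~\eqref{eq:stab}. So do the gradients, because the norm of an outer product is the product of the norms.
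\end{proof}

The limit~\eqref{eq:contact} is the contact term noticed in Ref.~\cite{DYZ}. It gives the current token a logit of about $\kappa\gamma(t)$.

\subsection{A Crash Course on Tensor Programs}\label{ss:TP}

\subsubsection{Finite Programs}
Start from finitely many independent $n\times n$ matrices $W_0$ with i.i.d.\ $\mathcal N(0,C_W/n)$ entries and vectors with i.i.d.\ centered Gaussian entries. A \emph{program} is a finite list, independent of $n$, of the operations below. To each vector $y$ it attaches a random variable $Z^y$, and to each scalar a number. The initial vectors get independent copies of their Gaussian entries.
\begin{enumerate}
\item The mean of the entries of $y$ is a scalar. It gets the number $\E Z^y$.
\item Let $\mathbf y_i$ list the $i$-th entries of the earlier vectors, and let $\mathbf c$ list the earlier scalars. Let $\phi$ be pseudo-Lipschitz, that is, locally Lipschitz with a polynomially growing constant. The vector with entries $n^{-1}\sum_j\phi(\mathbf y_i,\mathbf y_j,\mathbf c)$ gets $\E'\phi(Z^{\mathbf y},Z'^{\,\mathbf y},\mathring{\mathbf c})$. Here $\E'$ integrates over an independent copy $Z'$, and $\mathring{\mathbf c}$ lists the numbers attached to $\mathbf c$.
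\item The product $W_0y$ gets
\begin{equation}\label{eq:response}
\xi^{W_0y}+C_W\sum_{y'}Z^{y'}\;\E\frac{\partial Z^y}{\partial\xi^{W_0^\top y'}}\,,
\end{equation}
where the sum runs over the earlier products $W_0^\top y'$. The same rule holds with $W_0$ and $W_0^\top$ exchanged.
\end{enumerate}
The variables $\xi$ are centered and jointly Gaussian, with $\E\,\xi^{W_0y}\xi^{W_0y'}=C_W\E Z^yZ^{y'}$. The families belonging to different matrices are independent of each other and of the initial variables, with $W_0$ and $W_0^\top$ counted as different. In~\eqref{eq:response}, $Z^y$ is differentiated as the explicit function of these Gaussians that the rules produce. For our programs it is $C^1$, with polynomially bounded derivatives.

\begin{master}[Yang and Littwin~{\cite[\S2.6]{YL}}]
As $n\to\infty$, every scalar of a program converges almost surely to the number attached to it.
\end{master}

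\subsubsection{Reference Runs}
Given $J\ge1$, $\gamma>0$ and $\chi_{-1},\dots,\chi_{-J}\in\X$, the \emph{$J$-step run} is defined as follows. Set $g_k=0$ for $k<-J$. For $k=-J,\dots,0$, let
\begin{equation}\label{eq:run}
\iota_k=\rho^{-k}/\gamma\,,\qquad u_k=\Psi(g_{k-1},g_{k-2},\dots)\,,
\end{equation}
and let $g_k$ be the gradient of the pass at $(\iota_k,u_k,\chi_k)$, with $\chi_0=0$. This is maximal-update training, without bias corrections, from initial weights multiplied by $\gamma\rho^{-J}$.

A $J$-step run is a program, since multiplication by $u_k/n$ or by its transpose is an operation of the second kind. The Master Theorem gives it a limit for each fixed $J$, but says nothing about how that limit depends on $J$. The next lemma supplies the missing uniformity.

\begin{lemma}\label{lem:tails}
Fix $\gamma_->0$. For all $J$, all $\gamma\ge\gamma_-$ and all error signals in $\X$, every node $y$ of the $J$-step run satisfies $\|Z^y\|_{L^p}\le C\sqrt p$ for all $p\ge1$. The constant does not depend on $J$, $\gamma$ or the error signals.
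\end{lemma}

We prove it in Appendix~\ref{app:tails}. Together with the Master Theorem, it shows that every pass of a fixed $J$-step run has
\begin{equation}\label{eq:tau}
\tau(R)\le Ce^{-cR^2}+o_{\mathbb P}(1)\,,
\end{equation}
with $C$ and $c$ independent of $J$.

\subsection{Statistics of Trajectories}\label{ss:traj}

Let $O(t)$ list the logits, the attention matrices, and all feature kernels $\ip{z^{(\ell)}_{x,a}}{z^{(\ell)}_{x',a'}}$ at step $t$. Let $\F_J(\gamma;\chi_{-1},\dots,\chi_{-J})$ be the infinite-width limit of the same list at step $0$ of the $J$-step run. We give $\X^{\mathbb N}$ the product topology.

\begin{theorem}[One limit for all strategies]\label{thm:main}
There is a continuous function $\F$ on $(0,\infty)\times\X^{\mathbb N}$, independent of $s$, with the following properties for all $0<\gamma_-<\gamma_+<\infty$.
\begin{enumerate}
\item For $\gamma\in[\gamma_-,\gamma_+]$ and all error signals, $|\F-\F_J|\le C\lambda^J$.
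\item For every $s\in[0,1)$, as $n\to\infty$,
\[
\max_{t:\ \gamma_-\le\gamma(t)\le\gamma_+}\Big|O(t)-\F\big(\gamma(t);\chi(t-1),\dots,\chi(0),0,0,\dots\big)\Big|\to0\quad\text{in probability}\,.
\]
\end{enumerate}
This holds for tied and untied heads, for every $\eta>0$, and for any choice of minibatches, including one that depends on the weights.
\end{theorem}

An estimate that lost a constant factor at each step would lose a power of $n$ by step $t_\star$. We avoid this because the sensitivity of the gradient to $u$ carries the factor $\iota_k$, which is summable over the infinite past.

\begin{proof}
We work on $\Ev$, with $\iota_+=1/\gamma_-$.

\emph{Step 1: comparing two runs.} Take a $J$-step run with $J\ge2$ and parameter $\bar\gamma$, and put bars on its variables. Compare it with a second run from the same random draws, with parameter $\gamma$. The second run is either a $J'$-step run with $J'\ge J$, or the actual training on the clock $k=t-t_0$, with $t_0\ge J$ and $\gamma=\gamma(t_0)$. Both $\gamma$ and $\bar\gamma$ lie in $[\gamma_-,\gamma_+]$. Put
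\[
E_k=\sum_{j\ge1}\lambda^j\|g_{k-j}-\bar g_{k-j}\|\,,\qquad \nu=|\gamma-\bar\gamma|+\lambda^{t_0-J}\,,
\]
where the last term is present only for the actual training. Gradients before the start of a run are zero, and norms are summed over the parameters.

Lemma~\ref{lem:pass} gives $E_{-J}\le C$. For $-J\le k\le0$, Lemma~\ref{lem:memory} gives
\begin{equation}\label{eq:du}
\|u_k-\bar u_k\|\le C\eta E_k+C\nu\,,\qquad\text{so}\qquad\Delta_k\le C(\iota_kE_k+\nu)\,.
\end{equation}
Since $E_{k+1}=\lambda(E_k+\|g_k-\bar g_k\|)$, the bounds~\eqref{eq:stab} and~\eqref{eq:tau} yield
\begin{equation}\label{eq:rec}
E_{k+1}\le\lambda(1+CR\iota_k)E_k+C\big(|\chi_k-\bar\chi_k|+R\nu+e^{-cR^2}\big)+o_{\mathbb P}(1)\,.
\end{equation}
The $o_{\mathbb P}(1)$ term depends only on the barred run and on $R$.

We have $\iota_k\le\rho^{|k|}/\gamma_-$. So for $R\ge2$, only $O(\log R)$ of the numbers $CR\iota_k$ exceed one, and the others have a bounded sum. Hence
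\[
\prod_{k<0}(1+CR\iota_k)\le e^{C\log^2R}\,.
\]
Now take $R=J$ and iterate~\eqref{eq:rec} from $k=-J$. The observables at step $0$ are Lipschitz functions of $\gamma$ and of the inner products of forward nodes. We obtain
\begin{equation}\label{eq:key}
|O-\bar O|\le\delta_J+C_J\Big(\nu+\max_{-J\le k<0}|\chi_k-\bar\chi_k|\Big)+o_{\mathbb P}(1)\,,\qquad\delta_J=C\lambda^Je^{C\log^2J}\,,
\end{equation}
where $C_J$ may depend on $J$.

\emph{Step 2: the limit.} Apply~\eqref{eq:key} to a $J'$-step run and let $n\to\infty$. This gives
\begin{equation}\label{eq:cauchy}
|\F_{J'}(\gamma;\chi)-\F_J(\bar\gamma;\bar\chi)|\le\delta_J+C_J\Big(|\gamma-\bar\gamma|+\max_{-J\le k<0}|\chi_k-\bar\chi_k|\Big)\,.
\end{equation}
With equal arguments, this shows that $\F_J$ converges uniformly to a function $\F$, with $|\F-\F_J|\le\delta_J$. Running the argument with a slightly smaller $\lambda$ absorbs the factor $e^{C\log^2J}$ and proves the first claim. Letting $J'\to\infty$ in~\eqref{eq:cauchy} shows that $\F$ is continuous. The definition of $\F$ does not involve $s$.

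\emph{Step 3: the actual training.} Fix $J$. Choose a finite net of mesh $\delta_J/C_J$ in the compact set $[\gamma_-,\gamma_+]\times\X^J$, and form the $J$-step run for each point of the net. The Master Theorem and~\eqref{eq:tau} hold simultaneously for these finitely many runs.

Let $t_0$ be any step with $\gamma(t_0)\in[\gamma_-,\gamma_+]$. Then $t_0=t_\star+O(1)\to\infty$. Take the point of the net nearest to $(\gamma(t_0),\chi(t_0-1),\dots,\chi(t_0-J))$. This point is random, which does no harm because~\eqref{eq:key} holds pathwise. By~\eqref{eq:key}, $O(t_0)$ is within $3\delta_J+o_{\mathbb P}(1)$ of the value of $\F_J$ at that point. By~\eqref{eq:cauchy}, the value of $\F$ in the theorem is within $3\delta_J$ of the same value. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

\section{Practical Applications}\label{sec:applications}

\epigraph{\textit{More than meets the eye.}}{The Transformers}

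Theorem~\ref{thm:main} expresses the network in terms of its past error signals. In \S\ref{ss:closed} we feed the logits back into the loss and obtain the training curve. In \S\ref{ss:onset} we verify that this curve involves feature learning and find when that begins. In \S\ref{ss:collapse} we remove the additional normalization. The results in this part are theorems as well; we report no experiments.

\subsection{Next-Token Prediction with Tied and Untied Heads}\label{ss:closed}

To compare strategies, we align their clocks. Fix $\gamma>0$ and take a sequence of widths and steps $t_n$ with $\gamma(t_n)\to\gamma$.\footnote{Steps are integers, so this selects a subsequence of widths. One can use all widths by multiplying the initial weights by a common factor in $(\rho,1]$, since the proofs of Theorems~\ref{thm:main} and~\ref{thm:closed} need only $\gamma(0)\to\infty$.} Fix a two-sided sequence of minibatch losses $(\mathcal L_k)_{k\in\mathbb Z}$, and let step $t_n+k$ use $\mathcal L_k$. This covers full-batch training. After conditioning on the minibatches, it also covers i.i.d.\ sampling.

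\begin{theorem}[One trajectory for all strategies]\label{thm:closed}
For every $s\in[0,1)$, the process $(O(t_n+k))_{k\in\mathbb Z}$ is tight. Each of its limits in law almost surely solves
\begin{equation}\label{eq:eternal}
O_k=\F(\gamma\rho^k;\chi_{k-1},\chi_{k-2},\dots)\,,\qquad\chi_k=\nabla\mathcal L_k(f_k)\,,\qquad k\in\mathbb Z\,.
\end{equation}
Suppose in addition that either
\begin{enumerate}
\item[(a)] the head is tied, with any $\eta>0$; or
\item[(b)] the head is untied and $\eta\le\eta_0$, where $\eta_0>0$ depends on $\rho$ and on the other fixed data.
\end{enumerate}
Then there is a deterministic solution $(O_k^\star)$ of~\eqref{eq:eternal}, the same for all $s\in[0,1)$, such that $O(t_n+k)\to O^\star_k$ in probability for every $k$.
\end{theorem}

\begin{proof}
The first two assertions follow from Theorem~\ref{thm:main}, the compactness of $\X^{\mathbb N}$ and the continuity of $\F$.

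For the last assertion we may shift the clock and consider only $k=0$. Use $J$-step runs in which $\bar\chi_k=\nabla\mathcal L_k(\bar f_k)$. These are still programs. Their error signals converge to constants in $\X$, so Lemma~\ref{lem:tails} and~\eqref{eq:tau} apply to them. Compare such a run with a longer one, or with the actual training, as in Step~1 above. Since $f_k=h_k/\iota_k$, Lemma~\ref{lem:pass} and~\eqref{eq:du} give
\begin{equation}\label{eq:df}
|f_k-\bar f_k|\le C\eta E_k+C_J\nu\,.
\end{equation}

In case (a), combine~\eqref{eq:contact} with Lemma~\ref{lem:pass}. With probability tending to one, whenever $\iota_k$ is below a small constant, the logit of the current token exceeds every other logit by at least $c/\iota_k$ in both runs. The logits with such a gap form a convex set, on which the Hessian of the cross-entropy has norm at most $Ce^{-c/\iota_k}\le C\iota_k$. For larger $\iota_k$, the bound $C\iota_k$ holds because the Hessian is bounded. Hence
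\[
|\chi_k-\bar\chi_k|\le C\iota_kE_k+C_J\nu\,.
\]
In~\eqref{eq:rec}, the first of these terms is absorbed into $CR\iota_kE_k$.

In case (b), \eqref{eq:df} gives $|\chi_k-\bar\chi_k|\le C\eta E_k+C_J\nu$. This replaces $\lambda$ in~\eqref{eq:rec} by $\lambda(1+C\eta)$. For the steps with $\iota_k,\bar\iota_k\le1$, the constant here is uniform in $\eta\le1$ and in $\gamma$. For the other steps, the new term is again absorbed into $CR\iota_kE_k$. Choose $\eta_0\le1$ so that $\lambda(1+C\eta_0)<1$.

In both cases, iterating with $R=J$ gives $|O-\bar O|\le\delta'_J+C_J\nu+o_{\mathbb P}(1)$, with $\delta'_J\to0$. So the infinite-width limits of the $J$-step runs form a Cauchy sequence, whose limit $O_0^\star$ does not involve $s$. For the actual training we have $\nu\to0$, and therefore $O(t_n)\to O_0^\star$.
\end{proof}

The contact term is what makes case (a) unconditional. Long before $t_\star$, a tied model predicts that the current token will be repeated, whatever its updates have been. Its error signal is then dictated by the data, and no instability can build up. An untied model reacts to its own updates, and for large $\eta$ we do not know whether its limit is unique.

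\subsection{Onset of Feature Learning}\label{ss:onset}

Call a token $j$ \emph{informative} at step $t$ if it occurs as an input in the minibatch of that step and the following holds. For a tied head, at least one of its occurrences has a label different from $j$. For an untied head, some token $i$ is the label of none of its occurrences.

\begin{theorem}[Sharp crossover]\label{thm:onset}
There are constants $C,c,\gamma_*>0$ such that the following holds with probability tending to one, for either head and every $s\in[0,1)$.
\begin{enumerate}
\item For all $t$ with $\gamma(t)\ge1$, every residual-stream vector and every output of $\N$ is within $C/\gamma(t)$ of its initial value.
\item For all $t\ge1$ with $\gamma_*\le\gamma(t)\le\sqrt n/\log n$ and every token $j$ that is informative at step $t$,
\[
\max_{|t'-t|\le1}\big\|\N(e_j(t'))-\N(e_j(0))\big\|\ge c/\gamma(t)\,.
\]
\end{enumerate}
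\end{theorem}

So features are frozen as long as $t_\star-t\to\infty$, and they have moved by order one at some step $t_\star+O(1)$. On the way, their displacement is that of the strategy with exponent $s+2t\log(1/\rho)/\log n$. A single run thus sweeps through the rest of the family.

\begin{proof}
The first claim follows from Lemma~\ref{lem:pass}, by comparing steps $t$ and $0$ with the pass at $\iota=0$. We prove the second in three steps. Write $g$ and $u$ for the arrays that belong to $e_j$, and $e_{j,0}$ for its initial value.

\emph{Step 1: the gradient is not small.} Let $g^0$ be the gradient of the pass at $\iota=0$ with the error signal $\chi(t)$. The backward nodes of that pass are linear in $\chi$. By the Master Theorem, the mean fourth powers of all its nodes are therefore bounded, uniformly over $\X$, with probability tending to one. So $\bar\tau(R)\le C/R$, and~\eqref{eq:stab} with $R=\iota^{-1/2}$ gives
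\[
\|g(t)-g^0\|\le C\sqrt\iota\,.
\]

Suppose that the head is tied. At $\iota=0$ the stem is invariant under rescaling $e_j$, while the $j$-th output is linear in the head's copy of $e_j$. Euler's identity and~\eqref{eq:contact} give
\[
\ip{g^0}{e_{j,0}}=\sum_{x,a}\chi_{x,a,j}\,h_{x,a,j}\big|_{\iota=0}=\kappa\sum_{x,a:\,x_a=j}\chi_{x,a,j}+o_{\mathbb P}(1)\,.
\]
The actual model puts probability $1-O(e^{-c\gamma(t)})$ on the current token. So the last sum is, up to $O(e^{-c\gamma(t)})$, the fraction of positions in the minibatch with input $j$ and a label other than $j$. This fraction is at least $c$.

Suppose instead that the head is untied. Let $i$ be as in the definition, and let $w_{i,0}$ be the rescaled initial head row. Then $\ip{g^0}{w_{i,0}}$ is the derivative of $\chi\cdot h$ at $\iota=0$ when $e_j$ moves in the direction $w_{i,0}$. The derivative of each residual path is a combination, with bounded coefficients, of outputs of its last matrix $U$ or $X$. That matrix is independent of its inputs and of the head, so these outputs are asymptotically orthogonal to every head row. The stream itself is asymptotically orthogonal to them too. Only the skip path remains, and
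\[
\ip{g^0}{w_{i,0}}=\frac{C_{\rm head}}{\sqrt{C_{\rm WE}(L+\epsilon)}}\sum_{x,a:\,x_a=j}\chi_{x,a,i}+o_{\mathbb P}(1)\,.
\]
By Lemma~\ref{lem:pass}, $|f(t)|\le\gamma(t)\,O_{\mathbb P}(n^{-1/2})+C$, which is bounded in our range of $t$. So every token has predicted probability at least $c$. As $i$ is never the label, the last sum is at least $c$.

In either case, for $\gamma_*$ large there is an initial Gaussian vector $w$ with $\ip{g(t)}{w}\ge c$. Write $\|\cdot\|_1$ for the mean absolute entry. Then
\[
c\le\ip{g(t)}{w}\le R\|g(t)\|_1+\|g(t)\|\,\|(|w|-R)_+\|\le R\|g(t)\|_1+C/R\,.
\]
Taking $R$ to be a large constant gives $\|g(t)\|_1\ge c$.

\emph{Step 2: the update is not small.} All gradients so far have bounded norm, so $\|\sqrt{\hat v}\|\le C$. By~\eqref{eq:adam} and Cauchy--Schwarz,
\[
\|m(t')\|_1\le C\|u(t'+1)-\rho u(t')\|\qquad\text{for } t'=t-1,\ t\,.
\]
Since $(1-\beta_1)g(t)=m(t)-\beta_1m(t-1)$, there is $t'$ with $|t'-t|\le1$ and $\|u(t')\|\ge c_1$, for a constant $c_1>0$.

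\emph{Step 3: the update is not a rescaling.} Suppose that $\|u(t')-\alpha e_{j,0}\|\le c_1/2$ for some $\alpha\in\R$. Then $|\alpha|\ge c_2$ for a constant $c_2>0$. A fixed positive fraction of the Gaussian entries of $e_{j,0}$ exceed $(B+1)/c_2$ in absolute value, whereas $|u|\le B$. On those entries $|u(t')-\alpha e_{j,0}|\ge1$. It follows that $u(t')$ is at distance at least $c$ from the line $\R e_{j,0}$.

Finally, $\N(e_j(0))$ lies on this line, and $\N(e_j(t'))$ is $e_{j,0}+u(t')/\gamma(t')$ divided by a number that is at most $C$.
\end{proof}

\subsection{Training without the Additional Normalization}\label{ss:collapse}

We now return to the Language Transformer of Ref.~\cite{DYZ}. It has no $\N$, and $\hat z$ is the usual centered layer normalization, with a regulator $\epsilon_n$. We keep the table of \S\ref{ss:model} and assume $\sigma(0)=0$. In this subsection the scale of the attention scores and the Adam regulator are arbitrary, and $H$ may depend on $n$. Let $f^{\rm stem}(t)$ be the logits obtained by deleting all the residual paths. They depend only on the current token and its position.

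\begin{theorem}[Collapse]\label{thm:collapse}
Let $s\in[0,1)$ and $\epsilon_n\ge\epsilon r^2$. With probability tending to one,
\[
\sup_{t\ge t_\star}|f(t)-f^{\rm stem}(t)|\le Cn^{-(1-s)/2}\,.
\]
If $\epsilon_n$ is a positive constant, then also $\sup_{t\ge t_\star}|f(t)|\le Cn^{-(1-s)/2}$.
\end{theorem}

\begin{proof}
The decomposition~\eqref{eq:u} and the bound $|u|\le B$ use neither the architecture nor the Adam regulator. For $t\ge t_\star$ we have $\gamma(t)\le1$. So, with probability tending to one, at all such steps every hidden matrix has operator norm at most $Cr$ and every embedding has norm at most $Cr$. Likewise, each logit is the inner product $\ip{w}{\hat z}$ with a vector $w$ of norm at most $C$.

A residual path applies two matrices to vectors $\hat z$ of norm at most one. Between them it applies either $\sigma$, with $|\sigma(y)|\le C|y|$, or a convex combination over positions in each head. Its norm is therefore at most $Cr^2$.

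Layer normalization is $\epsilon_n^{-1/2}$-Lipschitz and fixes zero. Hence $|f-f^{\rm stem}|\le Cr^2/\sqrt{\epsilon_n}\le Cr$ and $|f|\le Cr/\sqrt{\epsilon_n}$.
\end{proof}

The constant in this theorem grows as the weight decay shrinks, so it predicts no collapse at the widths trained in Ref.~\cite{DYZ}. It does show that their prescription cannot be continued to arbitrarily large widths with $s<1$ unless the architecture is changed.

Three questions remain open. We do not know whether~\eqref{eq:eternal} selects a unique limit for an untied head at large learning rates. Our limit covers any fixed number of steps after $t_\star$, but not a growing number. Finally, with a fixed head dimension and $H\to\infty$, the backward pass through attention grows cubically in the nodes, and our proof of Lemma~\ref{lem:tails} does not apply.

\appendix
\section{A Tale of Tails}\label{app:tails}

Here we prove Lemma~\ref{lem:tails}. The sum in~\eqref{eq:response} acquires new terms at every step, so we must control its coefficients and the tails of the nodes together. Bounding such response coefficients is a familiar step in dynamical mean-field theory~\cite{CCM}. What lets us do it over an unbounded number of steps is that the past reaches step $k$ only with a factor $\iota_k$.

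\paragraph{Notation.}
Write $\|Z\|_\psi=\sup_{p\ge1}\|Z\|_{L^p}/\sqrt p$. Let $Z_{k,l}$ be the variable attached to node $l\in\{1,\dots,S\}$ at step $k$. By Lemma~\ref{lem:pass} and the Master Theorem, $\|Z_{k,l}\|_{L^2}\le C$. The coefficients in (L) lines are now deterministic and bounded. An (M) line with input variable $X$ reads
\begin{equation}\label{eq:Mline}
Z_{k,l}=\xi_{k,l}+\sum_{(j,l')}\mathcal R_{j,l'}X_{j,l'}+\iota_k\,\E'\big[\Psi(g_{k-1},g_{k-2},\dots)X'\big]\,,\qquad\mathcal R_{j,l'}=C_W\,\E\frac{\partial X}{\partial\xi_{j,l'}}\,.
\end{equation}
The sum is over the earlier lines that use the same matrix in the opposite direction, and $X_{j,l'}$ is the input of such a line. Each $g_j$ is a sum of a fixed number of products of an unprimed and a primed node of step $j$.

For a node $Z$ of step $k$, define
\[
\now Z=\sum_l\Big|\frac{\partial Z}{\partial\xi_{k,l}}\Big|\,,\qquad\past Z=\sum_{j<k}\sum_l\Big|\frac{\partial Z}{\partial\xi_{j,l}}\Big|\,.
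\]
Also put
\[
Y_{k,l}=1+\sum_{l'\le l}|Z_{k,l'}|\,,\qquad Y_k=Y_{k,S}\,,\qquad G_k=\max_l\big(\now Z_{k,l}+\past Z_{k,l}\big)\,.
\]
We summarize the history before step $k$ by the numbers
\[
a_k=\max\Big\{1,\ \max_{j<k}\|Y_j\|_\psi,\ \max_{j<k}\|G_j\|_{L^2}\Big\}\,,\qquad\zeta_k=\iota_ka_k^{S+1}\,.
\]
Both are nondecreasing in $k$, and $a_{-J}=1$. The symbol $\Gamma$ denotes a number bounded by a nondecreasing function of $\zeta_k$. The function may change from line to line, but it does not depend on $J$, $k$, $\gamma\ge\gamma_-$ or the error signals.

\paragraph{Within one step.}
We claim that for each $l$ there are deterministic weights $\omega_j\ge0$ such that
\begin{equation}\label{eq:claim}
\|Z_{k,l}\|_\psi\le\Gamma\,,\qquad\now Z_{k,l}\le\Gamma\,Y_{k,l}^{\,l}\,,\qquad\past Z_{k,l}\le Y_{k,l}^{\,l}\sum_{j<k}\omega_jG_j\,,\qquad\sum_{j<k}\omega_j\le\Gamma\iota_ka_k^{\,l}\,.
\end{equation}
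We argue by induction on $l$, one type of line at a time.

A (P) line is a Gaussian plus $\iota_k\Psi(g_{k-1},\dots)$. The second term is bounded and involves no $\xi$ of step $k$. By Lemma~\ref{lem:memory}, the claim holds with $\omega_j=C\iota_k\lambda^{k-j}$.

An (L) line preserves~\eqref{eq:claim}, because its coefficients are deterministic and bounded.

In an (A) line, $|\sigma(Z)|\le C(1+|Z|)$ and $|\sigma'(Z)\tilde Z|\le C|\tilde Z|$. This gives the first bound. Differentiating costs at most one further factor $CY_{k,l}$, which gives the others.

For an (M) line, split the sum in~\eqref{eq:Mline} according to whether $j=k$ or $j<k$. The induction hypothesis for $X$ and Cauchy--Schwarz give
\[
\sum_{l'}|\mathcal R_{k,l'}|\le C\,\E\,\now X\le\Gamma\,,\qquad
\sum_{j<k}\sum_{l'}|\mathcal R_{j,l'}|\le C\,\E\,\past X\le\Gamma\iota_ka_k^{\,l-1}\cdot a_k\,.
\]
We now go through the terms of~\eqref{eq:Mline}.
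\begin{itemize}
\item The Gaussian $\xi_{k,l}$ has bounded variance. It contributes $1$ to $\now$ and nothing to $\past$.
\item The terms with $j=k$ form a combination of earlier nodes of this step, with total weight at most $\Gamma$. They obey~\eqref{eq:claim} by induction.
\item The terms with $j<k$ have $\psi$-norm at most $\Gamma\iota_ka_k^{\,l+1}\le\Gamma\zeta_k$. They contribute nothing to $\now$, and at most $\sum_{j<k}\sum_{l'}|\mathcal R_{j,l'}|\,G_j$ to $\past$.
\item The last term is bounded by $\iota_kB\,\E|X|\le C$ and contributes nothing to $\now$. To differentiate it, use Lemma~\ref{lem:memory} and note that $\E'|Z'_{j,l'}X'|\le C$. Its contribution to $\past$ is at most $C\iota_k\sum_{j<k}\lambda^{k-j}G_j$.
\end{itemize}
This proves~\eqref{eq:claim}. In particular, $\|Y_k\|_\psi\le\Gamma$.

\paragraph{Across steps.}
Fix $k$. For $j\le k$ we have $\zeta_j\le\rho^{k-j}\zeta_k$. So~\eqref{eq:claim} provides one number $\Gamma_0=\Gamma\ge1$ and deterministic weights $\omega_{ji}\ge0$ such that, for all $j\le k$,
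\[
\|Y_j\|_\psi\le\Gamma_0\,,\qquad G_j\le\Gamma_0Y_j^S\Big(1+\sum_{i<j}\omega_{ji}G_i\Big)\,,\qquad\sum_{i<j}\omega_{ji}\le\Gamma_0\,\rho^{k-j}\,.
\]
Put $\tilde G_j=G_j/(\Gamma_0Y_j^S)$ and $P_j=\Gamma_0\sum_{i<j}\omega_{ji}Y_i^S$. Then $\tilde G_j\le1+P_j\max_{i<j}\tilde G_i$. By induction,
\[
\tilde G_k\le\prod_{j\le k}(1+P_j)\,.
\]
Minkowski's inequality gives $\|P_j\|_{L^p}\le\Gamma\rho^{k-j}p^{S/2}$. Now apply H\"older's inequality with the exponents $p_j=8(k-j+1)^2$, whose reciprocals sum to less than $1/4$:
\[
\|\tilde G_k\|_{L^4}\le\prod_{j\le k}\big(1+\|P_j\|_{L^{p_j}}\big)\le\exp\Big(\Gamma\sum_{i\ge0}\rho^i(i+1)^S\Big)\le\Gamma\,.
\]
Therefore $\|G_k\|_{L^2}\le\Gamma_0\|Y_k^S\|_{L^4}\|\tilde G_k\|_{L^4}\le\Gamma$.

\paragraph{Closing the induction.}
We have shown that there is a fixed nondecreasing function $\Gamma_*\ge1$ with
\[
a_{k+1}\le\max\big\{a_k,\ \Gamma_*(\iota_ka_k^{S+1})\big\}\,.
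\]
As long as $\iota_k\le\Gamma_*(1)^{-S-1}$, induction from $a_{-J}=1$ gives $a_{k+1}\le\Gamma_*(1)$, however many such steps there are. Since $\iota_k\le\rho^{|k|}/\gamma_-$, the number of remaining steps $k\le0$ is bounded independently of $J$. Applying the recursion that many more times bounds $a_1$ independently of $J$, $\gamma$ and the error signals. This proves Lemma~\ref{lem:tails}. \qed

\end{document}
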